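\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Iteration counts for block Jacobi and symmetric block Gauss--Seidel preconditioning of Toeplitz sequences with a zero of arbitrary order}
\author{Claude}
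\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block Jacobi and block Gauss--Seidel preconditioners with a fixed number of blocks preserve the symbol of a generalized locally Toeplitz sequence, and experiments have suggested that they give iteration counts independent of the matrix size. We decide when this happens for the Toeplitz matrices $T_n(f)$ with $f(\theta)=|1-\ee^{\ii\theta}|^\alpha g(\theta)$, where $\alpha>0$ and $g$ is positive, periodic and Lipschitz. We consider the conjugate gradient method with $\nu\ge2$ Jacobi blocks of size $n^{1-o(1)}$, and we count iterations in exact arithmetic, in the energy norm, for the worst right-hand side. For a fixed tolerance $\eps$, the count is bounded if and only if $\alpha<1$ or $f$ is rational. For $\alpha=1$ it is asymptotic to $c(\eps)\log n$, where $c(\eps)$ does not depend on $\nu$ or $g$ and tends to $1/\pi$ as $\eps\to0$. For $\alpha>1$, and for every $\alpha$ if the tolerance is a negative power of $n$, we express the limit of the count divided by $\log n$ through a complete elliptic integral, both for two blocks and for the worst sequence of partitions into $\nu$ such blocks. Symmetric block Gauss--Seidel preconditioning obeys the same laws with the constants halved.
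\end{abstract}

\section{Introduction}

We call a sequence of preconditioners $\{P_n\}_n$ optimal for a sequence of Hermitian positive definite (HPD) matrices $\{A_n\}_n$ if, for each tolerance, the number of iterations of the preconditioned conjugate gradient (PCG) method has a bound that depends neither on $n$ nor on the right-hand side. For matrices with a Toeplitz-like structure, candidates are often found through the theory of generalized locally Toeplitz (GLT) sequences \cite{GLTbook}: one looks for a sequence $\{P_n\}_n$ with the same symbol as $\{A_n\}_n$. Garoni and Serra-Capizzano \cite{GS} proved that block Jacobi and block Gauss--Seidel preconditioners with a fixed number of blocks always have this property. They also reported an optimal convergence rate in three experiments, the first of which concerns the Toeplitz matrices generated by $|\theta|$. Results on the symbol of Schwarz preconditioners and of multilevel versions are given in \cite{GRS,RRS}. The symbol, however, ignores any $o(n)$ eigenvalues, and here these eigenvalues determine the iteration count. Thus the cited results do not tell whether the preconditioners are optimal.

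We answer this question for the standard model of an ill-conditioned Toeplitz sequence, namely $A_n=T_n(f)$ with
\begin{equation}\label{symbol}
f(\theta)=|1-\ee^{\ii\theta}|^\alpha g(\theta),\qquad\alpha>0,\qquad g\mbox{ positive, $2\pi$-periodic and Lipschitz.}
\end{equation}
This class contains $|\theta|^\alpha$ and $(2-2\cos\theta)^{\alpha/2}$, which arise from one-dimensional diffusion operators of integer or fractional order. We use $\nu\ge2$ blocks, each of size $n^{1-o(1)}$. Let $\cN_n(\eps)$ be the worst-case number of block Jacobi PCG iterations needed to reduce the energy norm of the error by a factor $\eps\in(0,1)$, in exact arithmetic. Our main results (Theorems~\ref{main1}--\ref{main3}) are the following.
\begin{itemize}[leftmargin=*]
\item For fixed $\eps$, the count $\cN_n(\eps)$ is bounded if $\alpha<1$ or $f$ is a rational function of $\ee^{\ii\theta}$, and it tends to $\infty$ otherwise. In particular, the preconditioner is not optimal for $|\theta|$, nor for $\theta^2$.
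\item If $\alpha=1$, then $\cN_n(\eps)/\log n$ converges to a limit $c(\eps)$ that is the same for all $\nu$ and $g$. It is given by an extremal problem for entire functions, and $2\pi^{-2}\arccos\eps\le c(\eps)\le1/\pi$.
\item Let $\omega=\sum_{k\ge1}\max(\alpha-2k+1,0)$. Let the tolerance be either $n^{-\gamma}$ with $\gamma>0$, or fixed, in which case we put $\gamma=0$. If $\omega+\gamma>0$, then
\[ \Psi(\omega+\gamma)-o(1)\le\frac{\cN_n}{\log n}\le(\nu-1)\,\Psi\Bigl(\omega+\frac\gamma{\nu-1}\Bigr)+o(1), \]
where $\Psi$ is an explicit function that depends on $f$ only through $|\sin(\pi\alpha/2)|$; see \eqref{Phi}. The two bounds coincide for $\nu=2$. For every $\nu$, the upper bound is attained by some sequence of partitions.
\end{itemize}
The same statements hold when $\cN_n$ is twice the iteration count for the symmetric block Gauss--Seidel preconditioner.

The proofs draw on several earlier lines of work. For two blocks, the eigenvalues of the preconditioned matrix are determined by the canonical correlations between a finite past and a finite future of a stationary process. For the infinite past and future, the reduction to a Hankel operator is classical \cite{HSz,HSa,Peller}, and the boundedness of the condition number for $\alpha<1$ belongs to that theory. For $\alpha=1$, condition numbers of order $\log^2n$ are familiar from related splittings of $H^{1/2}$ in domain decomposition \cite{BPS,BS}. The logarithmic eigenvalue density of truncated Hankel matrices with jump symbols is due to Widom \cite{Widom} and Fedele \cite{Fedele}, and the scattering theory of the infinite matrices is developed in \cite{PY}. Logarithmically many outliers were found for circulant preconditioners in \cite{YC}, and upper bounds for the cost of small isolated eigenvalues are given in \cite{AL}. The passage from an eigenvalue density to a convergence rate through a constrained equilibrium measure is the method of Rakhmanov \cite{Rakhmanov} and Beckermann and Kuijlaars \cite{BK}, which we use at the scale $\log n$.

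Neither a condition number nor a density gives a lower bound on the iteration count, because a very tight cluster of eigenvalues acts as a single eigenvalue. Our main new tool is a bound on the gaps between the eigenvalues with the exact constant (Theorem~\ref{gaps}), which shows that a full set of separated eigenvalues is present. We combine it with the orders of magnitude of the polynomially small eigenvalues (Theorem~\ref{small}) and, for $\alpha=1$, with the asymptotics of the smallest ones (Theorem~\ref{edge}).

Section~\ref{sec:overview} fixes the notation and lists the known results that we use. Section~\ref{sec:hankel} studies the Hankel operator attached to an interface between two blocks. Section~\ref{sec:spectrum} describes the spectrum of the preconditioned matrices, and Section~\ref{sec:poly} turns this description into bounds on polynomial degrees. The main results are stated and proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conc} indicates what remains open.

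\section{Overview of the setting and of known results}\label{sec:overview}

We write $z=\ee^{\ii\theta}$ and $L=\log n$, where $n$ runs over an infinite subset of $\mathbb N$. The letters $C,c$ denote positive constants that may change from line to line. Singular values $\sigma_i(\cdot)$ are in decreasing order, and spectra are counted with multiplicity.

\bigskip\noindent\textbf{Symbols, partitions and preconditioners.}
The function $f$ is always as in \eqref{symbol}, and $A_n=T_n(f)=[f_{i-j}]_{i,j=1}^n$, where the $f_k$ are its Fourier coefficients. We set
\[ s=|\sin(\pi\alpha/2)|,\qquad k_\alpha=\#\{k\ge1:\alpha-2k+1>0\},\qquad\omega=\sum_{k=1}^{k_\alpha}(\alpha-2k+1). \]
The integer $\nu\ge2$ is fixed. For each $n$ we are given a partition $n=n_1+\ldots+n_\nu$ into positive integers, and we put $N_j=n_1+\ldots+n_j$, $N_0=0$. The partitions are called \emph{balanced} if $\log n_j/L\to1$ for every $j$. Blocks of comparable sizes are an example.

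Write $A_n=P_n^J+E_n+E_n^*$, where $P_n^J$ is block diagonal and $E_n$ is strictly block lower triangular. Then $P_n^J$ is the block Jacobi preconditioner, and
\[ P_n^S=(P_n^J+E_n)(P_n^J)^{-1}(P_n^J+E_n)^* \]
is the symmetric block Gauss--Seidel preconditioner. Unless stated otherwise, $P_n$ is either of the two, and $\lambda_1\le\ldots\le\lambda_n$ are the eigenvalues of $P_n^{-1}A_n$.

\bigskip\noindent\textbf{Iteration counts.}
Let ${\rm it}_n(\eps)$ be the least $k$ such that the PCG iterates satisfy $\|x-x_k\|_{A_n}\le\eps\|x-x_0\|_{A_n}$ for every right-hand side. It equals the least degree of a real polynomial $p$ with $p(0)=1$ and $|p(\lambda_i)|\le\eps$ for all $i$; see \cite[Section~3.1]{Greenbaum}. To treat the two preconditioners together, we define
\[
\begin{array}{lll}
\cN_n(\eps)={\rm it}_n(\eps),&X_n=\{1-\lambda_i\}_i,&\mbox{if }P_n=P_n^J,\\[3pt]
\cN_n(\eps)=2\,{\rm it}_n(\eps),&X_n=\{\pm\sqrt{1-\lambda_i}\}_i,&\mbox{if }P_n=P_n^S.
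\end{array}
\]
Then $\cN_n(\eps)$ is the least degree of a real polynomial $p$, required to be even in the second case, such that
\begin{equation}\label{extremal}
p(1)=1,\qquad|p|\le\eps\mbox{ on }X_n.
\end{equation}

\medskip\noindent\textbf{Subspace formulation.}
Let $L^2(f)$ have the norm $\|u\|_f^2=\frac1{2\pi}\int_{-\pi}^\pi|u|^2f\dd\theta$, and let $\cP_n$ be the space of polynomials in $z$ of degree less than $n$. Identifying $\mathbb C^n$ with $\cP_n$, we have $u^*A_nu=\|u\|_f^2$. Let $V_j={\rm span}\{z^k:N_{j-1}\le k<N_j\}$, and let $\Pi_j$ be the orthogonal projection of $L^2(f)$ onto $V_j$. If $u=u_1+\ldots+u_\nu$ with $u_j\in V_j$, then
\begin{equation}\label{forms}
u^*P_n^Ju=\sum_{j=1}^\nu\|u_j\|_f^2,\qquad u^*P_n^Su=\sum_{j=1}^\nu\|\Pi_j(u_j+\ldots+u_\nu)\|_f^2.
\end{equation}
On the external orthogonal sum $V_1\oplus\cdots\oplus V_\nu$, let $\cE$ be the strictly lower triangular operator with blocks $\Pi_i|_{V_j}$, $i>j$. The forms of $A_n$, $P_n^J$, $P_n^S$ are those of $I+\cE+\cE^*$, $I$, $(I+\cE)(I+\cE)^*$, respectively. Put
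\[ Y=(I+\cE)^{-1}\cE=\cE-\cE^2+\ldots\pm\cE^{\nu-1}. \]
Since $(I+\cE)^{-1}(I+\cE+\cE^*)(I+\cE^*)^{-1}=I-YY^*$, we see that
\begin{equation}\label{Xn}
X_n\mbox{ is the spectrum of }-(\cE+\cE^*)\mbox{ for }P_n^J,\qquad X_n=\{\pm\sigma_i(Y)\}_i\mbox{ for }P_n^S.
\end{equation}
In both cases $X_n\subset[1-\nu,1)$. The norms of $(I+\cE)^{\pm1}$ are bounded in terms of $\nu$, so
\begin{equation}\label{equiv}
cP_n^J\le P_n^S\le CP_n^J.
\end{equation}
The same argument gives \eqref{equiv} for any HPD matrix.

\bigskip\noindent\textbf{Known results.}
We identify $\ell^2=\ell^2(\{0,1,\ldots\})$ with the Hardy space of the disk, and we denote by $Q_m$ the projection onto the first $m$ coordinates.
\begin{enumerate}[leftmargin=28pt]
\item[\textbf{K1.}] If $\Delta_k=\det T_k(|1-z|^\alpha)$ and $\Delta_0=1$, then \cite{BW}
\[ \frac{\Delta_k}{\Delta_{k-1}}=\frac{\Gamma(k)\Gamma(k+\alpha)}{\Gamma(k+\alpha/2)^2}=1+\frac{\alpha^2}{4k}+O(k^{-2}). \]
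\item[\textbf{K2.}] The Riesz projection $P_+$ onto the nonnegative frequencies is bounded on $L^2(|1-z|^\beta)$ for $|\beta|<1$ \cite{HMW}.
\item[\textbf{K3.}] Let $H_0=[1/(\pi(k+l+1))]_{k,l\ge0}$, let $a\in\mathbb C$, and let $K$ be compact. For $x>0$, the number of singular values of $Q_m(aH_0+K)Q_m$ larger than $x$, divided by $\log m$, tends to $\pi^{-2}\arccosh(|a|/x)$ if $x<|a|$ and to $0$ otherwise \cite{Widom,Fedele}.
\item[\textbf{K4.}] Let $w$ be a constant plus the Fourier transform of an integrable function. If $w$ has no zeros on $\mathbb R\cup\{\infty\}$, the Wiener--Hopf operator on $L^2(0,\infty)$ with symbol $w$ is Fredholm. Its index is the winding number of $w$, up to a sign fixed by the Fourier convention \cite[Chapter~9]{BoSi}.
\item[\textbf{K5.}] Let $p$ be a real trigonometric polynomial of degree at most $k$ with $\max_{\mathbb R}|p|=|p(\varphi_0)|=M$. Then $|p(\varphi)|\ge M\cos(k(\varphi-\varphi_0))$ for $|\varphi-\varphi_0|\le\pi/(2k)$, and $|p(\zeta)|\le M\ee^{k|{\rm Im}\,\zeta|}$ on $\mathbb C$ \cite[Section~5.1]{BE}.
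\item[\textbf{K6.}] Harmonic conjugation preserves the periodic H\"older class $C^{1/2}$, and the Fej\'er means of order $m$ of a function in $C^{1/2}$ approximate it uniformly within $O(m^{-1/2})$ \cite[Chapter~III]{Zygmund}.
\end{enumerate}

\section{Interfaces and Hankel operators}\label{sec:hankel}

Write $f=|h|^2$ with $h=(1-z)^{\alpha/2}h_0$, where $h_0$ is outer and $|h_0|^2=g$. By \textbf{K6}, $h_0^{\pm1}\in C^{1/2}$. Let $h^\#(z)=\overline{h(\bar z)}$, and let $R_n$ and $R_n^\#$ be the orthogonal projections of $\ell^2$ onto $h\cP_n$ and $h^\#\cP_n$. The maps
\[ F_jv=z^{N_j}v(z)/h(z),\qquad B_jv=z^{N_j-1}v(\bar z)/\overline{h(z)} \]
are isometries from $\ell^2$ into $L^2(f)$. For every $m$,
\[ F_j(h\cP_m)={\rm span}\{z^k:N_j\le k<N_j+m\},\qquad B_j(h^\#\cP_m)={\rm span}\{z^k:N_j-m\le k<N_j\}. \]
Moreover, $\ran F_jQ_m$ is orthogonal to $z^k$ for $k\ge N_j+m$, and $\ran B_jQ_m$ is orthogonal to $z^k$ for $k<N_j-m$. The two sides of the interface $N_j$ interact through the Hankel contraction
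\[ H=B_j^*F_j=\biggl[\frac1{2\pi}\int_{-\pi}^\pi z^{k+l+1}\,\frac{\bar h}h\dd\theta\biggr]_{k,l\ge0}, \]
which does not depend on $j$ or $n$.

\begin{lemma}\label{local}
We have $H=aH_0+K_0$, where $|a|=s$ and $\|K_0(I-Q_m)\|+\|(I-Q_m)K_0\|\le Cm^{-1/2}$. For $m\le M$, each of the operators
\[ (I-Q_M)HQ_m,\qquad(I-Q_M)H^*Q_m,\qquad(I-R_M)Q_m,\qquad(I-Q_M)R_m \]
has norm at most $C(m/M)^{1/2}$. The same holds with $R^\#$ in place of $R$.
\end{lemma}
\begin{proof}
On $(0,2\pi)$ we have $\bar h/h=\ee^{\ii\alpha(\pi-\theta)/2}\,\bar h_0/h_0$. This function has a jump of modulus $2s$ at $\theta=0$. The function $(\pi-\theta)/(2\pi)$ has jump $1$ and Hankel matrix $\frac\ii2H_0$. Subtracting a multiple of it leaves a periodic function in $C^{1/2}$, whose Hankel matrix $K_0$ satisfies the stated bound by \textbf{K6}. Since the Hilbert--Schmidt norm of $(I-Q_M)H_0Q_m$ is at most $(m/M)^{1/2}$, the first two estimates follow.

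For the other two, we may assume that $M/m$ is large. By \textbf{K1}, the squared distance in $\ell^2$ from $1$ to $(1-z)^{\alpha/2}\cP_k$ is $1-\Delta_{k-1}/\Delta_k=O(1/k)$. Multiplying the best approximant by a Fej\'er mean of $1/h_0$, we find a polynomial $p$ of degree at most $M/2$ with $\|1-hp\|\le CM^{-1/2}$. If $v\in\cP_m$, then $vp\in\cP_M$ and
\[ \|v-hvp\|\le\|v\|_\infty\|1-hp\|\le C(m/M)^{1/2}\|v\|. \]
This is the third estimate.

Finally, let $u\in\cP_m$ and $y=(1-z)^{\alpha/2}u$. Then $u=Q_m((1-z)^{-\alpha/2}y)$, and the first $m$ Taylor coefficients of $(1-z)^{-\alpha/2}$ have $\ell^1$ norm $O(m^{\alpha/2})$. Hence
\begin{equation}\label{nik}
\|u\|_{\ell^1}\le m^{1/2}\|u\|\le Cm^{(\alpha+1)/2}\|hu\|.
\end{equation}
For $k\ge2m$, the $k$th coefficient of $y$ is at most $C\|u\|_{\ell^1}k^{-1-\alpha/2}$ in modulus. Therefore $\|(I-Q_{\lfloor M/2\rfloor})y\|\le C(m/M)^{(\alpha+1)/2}\|hu\|$. Replacing $h_0$ in $hu=h_0y$ by its Fej\'er mean of order $\lfloor M/2\rfloor$ gives the fourth estimate.
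\end{proof}

Put $\sigma(\xi)=s/\cosh(\pi\xi)$ and $w=\sigma^2$. The next lemma constructs approximate eigenvectors of $H^*H$. A wave packet cut off at both ends would give the constant $\pi$ in \eqref{quasi}. We obtain $\pi/2$, which is what the sharp results require, by cutting off an exact solution at one end only.

\begin{lemma}\label{modes}
Let $s>0$, and let $\xi=\xi_m>0$ be bounded with $\xi_m\log m\to\infty$. There are unit vectors $b=b_m\in\ran Q_m$ such that
\begin{equation}\label{quasi}
\|(H^*H-w(\xi))b\|\le\Bigl(\frac\pi2+o(1)\Bigr)\frac{|w'(\xi)|}{\log m},\qquad\|(H^*H-w(\xi))^2b\|=o\Bigl(\frac{|w'(\xi)|}{\log m}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: logarithmic coordinates.} Define the isometry $\cJ:\ell^2\to L^2(0,\infty)$ by $(\cJ v)(t)=\ee^{t/2}v_k$ for $k+1\le\ee^t<k+2$. The kernel of $\cJ H_0\cJ^*$ is
\[ \frac1{2\pi\cosh((t-t')/2)}+O(\ee^{-(t+t')/2}), \]
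and the first term is the convolution kernel with Fourier transform $1/\cosh(\pi\xi)$. Call an operator $K$ localized if it is compact and $\|K\mathbf1_{t>T}\|+\|\mathbf1_{t>T}K\|\le C\ee^{-cT}$. This property is preserved under products, and under multiplication by a Wiener--Hopf operator with exponentially decaying kernel. The product of two such Wiener--Hopf operators differs by a localized operator from the one with the product symbol. Thus, by Lemma~\ref{local},
\[ G:=\cJ H^*H\cJ^*=W_++K, \]
where $K$ is localized and $W_+$ is the compression to $(0,\infty)$ of the Fourier multiplier $W$ with symbol $w$. The kernel of $W$ is $O((1+|t|)\ee^{-|t|/2})$. Splitting $(0,\infty)$ into unit intervals shows that $\ee^{\delta t}K\ee^{\delta t}$ is compact for some $\delta\in(0,1/4)$.

\medskip\noindent\emph{Step 2: an exact solution.} In the strip $|{\rm Im}\,\zeta|\le\delta$, the function $w(\zeta)-w(\xi)$ has exactly the two simple zeros $\pm\xi$. Its winding numbers along the two boundary lines are opposite by symmetry and differ by $2$, so they are $\pm1$. By \textbf{K4}, $G-w(\xi)$ has index $1$ on one of the spaces $\ee^{\pm\delta t}L^2(0,\infty)$. In either case there is $\psi$ with
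\[ G\psi=w(\xi)\psi,\qquad\|\ee^{-\delta t}\psi\|=1. \]
Extend $\psi$ by zero to $\mathbb R$. The function $y=(W-w(\xi))\psi$ equals $-K\psi$ for $t>0$ and $W\psi$ for $t<0$, so $\|\ee^{\delta|t|}y\|\le C$. We have $\hat\psi=\hat y/(w-w(\xi))$ on the line ${\rm Im}\,\zeta=-\delta$. Moving the inversion integral to the line ${\rm Im}\,\zeta=\delta$ gives
\[ \psi=\psi_1+\psi_0,\qquad\psi_1(t)=a_+\ee^{\ii\xi t}+a_-\ee^{-\ii\xi t},\qquad\|\ee^{\delta t}\psi_0\|\le C,\qquad|\psi_1(t)|\le C\ee^{\delta|t|/2}. \]
For the last bound, write the sum of the two residues as an integral over the boundary of a fixed rectangle $|{\rm Re}\,\zeta|\le1+\sup_m\xi_m$, $|{\rm Im}\,\zeta|\le\delta/2$. On this boundary and on the two lines, $|w(\zeta)-w(\xi)|$ is bounded below uniformly in $m$. Hence all the constants are uniform, even if $\xi_m\to0$.

\medskip\noindent\emph{Step 3: cutoff.} Let $\ell=\log m$ and $0<\eta<1$. Take a real smooth $\chi$ equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[1,\infty)$. Put $\chi_\ell(t)=\chi(t/\ell)$, $u=\chi_\ell\psi$ and $A^2=|a_+|^2+|a_-|^2$. By Step~2, $\|u\|\ge1/2$ for large $m$. Since $\xi\ell\to\infty$, the cross terms between the two exponentials are negligible, so
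\begin{equation}\label{mass}
\|u\|\ge(1-o(1))A\,\ell^{1/2}\|\chi\|_{L^2(\eta,1)}.
\end{equation}
We have $(G-w(\xi))u=-(G-w(\xi))((1-\chi_\ell)\psi)$, and $(W-w(\xi))\psi_1=0$. The contributions of $K$ and $\psi_0$ are exponentially small. Hence, up to $O(\ee^{-c\ell})$ in $L^2$, $(G-w(\xi))u$ equals
\[ v:=-(W-w(\xi))((1-\chi_\ell)\psi_1)=(W-w(\xi))(\chi_\ell\psi_1)=\sum_\pm a_\pm\ee^{\pm\ii\xi t}\bigl(w(\pm\xi+D)-w(\xi)\bigr)\chi_\ell, \]
where $D=-\ii\,{\rm d}/{\rm d}t$. The function $v$ is exponentially small on $t<\eta\ell/2$, so $(G-w(\xi))^2u=(W-w(\xi))v+O(\ee^{-c\ell})$. Since $w'$ and $w''$ are bounded, Taylor's formula and Plancherel's theorem give
\[ \|v\|=(1+o(1))A\,|w'(\xi)|\,\ell^{-1/2}\|\chi'\|+O(A\ell^{-3/2}),\qquad\|(W-w(\xi))v\|=O(A\ell^{-3/2}). \]
Now $|w'(\xi)|\ell\to\infty$. In view of \eqref{mass} and $\|u\|\ge1/2$, the vector $u/\|u\|$ satisfies \eqref{quasi} with $G$ in place of $H^*H$ and with $\|\chi'\|/\|\chi\|_{L^2(\eta,1)}$ in place of $\pi/2$. The infimum of this quotient over $\chi$ and $\eta$ is $\pi/2$, and we reach it by a diagonal choice.

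Finally, $\cJ^*u\in\ran Q_m$, $\cJ^*G=H^*H\cJ^*$, and $(I-\cJ\cJ^*)u=-w(\xi)^{-1}(I-\cJ\cJ^*)(G-w(\xi))u=o(\|u\|)$. So we can take $b=\cJ^*u/\|\cJ^*u\|$.
\end{proof}

\section{The spectrum of the preconditioned matrices}\label{sec:spectrum}

In this section, $\approx$ means that the difference has norm $O(n^{-c})$ for some $c>0$. If the partitions are balanced and $m=\lfloor n^{1-\eta}\rfloor$ with $\eta\in(0,1)$ fixed, then Lemma~\ref{local} gives
\begin{equation}\label{proj}
\begin{aligned}
\Pi_{j+1}F_jQ_m&\approx F_jQ_m,&\qquad\Pi_iF_jQ_m&=0\quad(i>j+1),\\
\Pi_jB_jQ_m&\approx B_jQ_m,&\Pi_iB_jQ_m&=0\quad(i<j).
\end{aligned}
\end{equation}
Let $\rho$ be the sum of the images of the measure ${\rm d}\xi/\pi$ on $(0,\infty)$ under the two maps $\xi\mapsto\pm\sigma(\xi)$, that is,
\[ {\rm d}\rho(x)=\frac{s\dd x}{\pi^2|x|\sqrt{s^2-x^2}},\qquad0<|x|<s. \]
We put $\rho=0$ if $s=0$. We first transfer \textbf{K3} to the preconditioned matrices.

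\begin{theorem}[\textbf{density}]\label{density}
For balanced partitions, $L^{-1}\#(X_n\cap I)\to(\nu-1)\rho(I)$ for every interval $I$ at positive distance from $0$.
\end{theorem}
\begin{proof}
Let $m=\lfloor n^{1-\eta}\rfloor$ and $M=\lceil n^{1+\eta}\rceil$. For $i>j$ we have $\Pi_i\Pi_j=\Pi_iF_jH^*B_j^*\Pi_j$, with $F_j^*V_i\subset h\cP_n$ and $B_j^*V_j\subset h^\#\cP_n$. By Lemma~\ref{local}, replacing $H^*$ by $Q_MH^*Q_M$ changes this product by $o(1)$. The squared Hilbert--Schmidt norm of $Q_MH_0Q_M-Q_mH_0Q_m$ is at most $C\eta L$ for large $n$, with $C$ independent of $\eta$. So we may also replace $Q_M$ by $Q_m$, with an error of that Hilbert--Schmidt size plus $o(1)$ in norm. After this replacement the blocks with $i>j+1$ vanish by \eqref{proj}. Thus
\[ \cE=U\cE_0U^*+Z+o(1),\qquad\|Z\|\le C,\qquad\|Z\|_{\rm HS}^2\le C\eta L. \]
Here $\cE_0$ maps $(a_j,b_j)_{j<\nu}\in(\mathbb C^m\oplus\mathbb C^m)^{\nu-1}$ to $(0,Q_mH^*a_j)_{j<\nu}$, and $U$ puts $\Pi_jB_ja_j$ in $V_j$ and $\Pi_{j+1}F_jb_j$ in $V_{j+1}$.

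By Lemma~\ref{local}, unit vectors in $\ran F_{j-1}Q_m$ are within $O(n^{-c})$ of ${\rm span}\{z^k:k<N_j-m\}$, which is orthogonal to $\ran B_jQ_m$. With \eqref{proj}, this gives $U^*U\approx I$. Since $\cE_0^2=0$, the operator $Y$ has a decomposition of the same form as $\cE$, with the same first term. At most $C\eta^{1/2}L$ singular values of $Z$ exceed $\eta^{1/4}$. The claim now follows from \eqref{Xn}, \textbf{K3} and Weyl's inequalities, on letting $\eta\to0$.
\end{proof}

\begin{theorem}[\textbf{gaps}]\label{gaps}
Let $s>0$, let the partitions be balanced, and let $\xi_n>0$ be bounded with $L\xi_n\to\infty$. For each choice of sign and all large $n$, the set $X_n$ contains a point $\pm\sigma(\xi_n')$ with $|\xi_n'-\xi_n|\le(1+o(1))\pi/(2L)$.
\end{theorem}
\begin{proof}
Call a bounded sequence of vectors $v\in\ell^2$ short if $v\approx Q_{\lfloor n^{1-\eta}\rfloor}v$ for some $\eta>0$. By Lemma~\ref{local}, $H$ and $H^*$ preserve this property. Let $U(a,b)=(\Pi_1B_1a,\Pi_2F_1b,0,\ldots,0)$. For short $a,b$, \eqref{proj} gives
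\begin{equation}\label{intertwine}
\|U(a,b)\|^2\approx\|a\|^2+\|b\|^2,\qquad\cE U(a,b)\approx U(0,H^*a),\qquad\cE^*U(a,b)\approx U(Hb,0).
\end{equation}
The same relations then hold with $Y$ in place of $\cE$.

Take $b$ from Lemma~\ref{modes} with $\xi=\xi_n$ and $m=\lfloor n^{1-\eta}\rfloor$. Put $\sigma=\sigma(\xi_n)$, $y=(H^*H-\sigma^2)b$ and $d=\pi|\sigma'(\xi_n)|/(2\log m)$. Then
\[ \|y\|\le(2\sigma+o(1))d,\qquad\|(H^*H-\sigma^2)y\|=o(d), \]
and the errors in \eqref{intertwine} are $o(d)$ because $dL^2\to\infty$.

For $P_n^S$, we have $(YY^*-\sigma^2)U(0,b)\approx U(0,y)$. So $Y$ has a singular value within $(1+o(1))d$ of $\sigma$.

For $P_n^J$, let $Z=\pm(\cE+\cE^*)$ and $u=(Z+\sigma)^2U(0,b)$. Then
\[ u\approx U(\pm2\sigma Hb,\,2\sigma^2b+y),\qquad(Z-\sigma)u\approx U(\pm Hy,\,\sigma y). \]
Hence $\|u\|^2=8\sigma^4+o(1)$ and $\|(Z-\sigma)u\|^2=2\sigma^2\|y\|^2+o(d^2)\le(8\sigma^4+o(1))d^2$. So $Z$ has an eigenvalue within $(1+o(1))d$ of $\sigma$.

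Since $L\xi_n\to\infty$, we have $\sigma'(\xi)/\sigma'(\xi_n)\to1$ uniformly for $|\xi-\xi_n|\le C/L$. The claim follows on letting $\eta\to0$.
\end{proof}

\begin{theorem}[\textbf{small eigenvalues}]\label{small}
Suppose that $\log n_j/L\to\ell_j$, where $0<\ell_1\le\ldots\le\ell_\nu$. Then the $(\nu-1)k_\alpha$ smallest eigenvalues of $P_n^{-1}A_n$ are, in some order,
\[ n^{-\ell_j(\alpha-2k+1)+o(1)},\qquad1\le j<\nu,\quad1\le k\le k_\alpha, \]
and the next ones satisfy
\begin{equation}\label{UI}
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1L\sum_{(\nu-1)k_\alpha<i\le\delta L}\log^+\frac1{\lambda_i}=0.
\end{equation}
If $\alpha<1$, then $\lambda_1\ge c$.
\end{theorem}
\begin{proof}
By \eqref{equiv} and the minimax principle, we may assume that $P_n=P_n^J$ and $g=1$. Write $\|\cdot\|_\beta$ for the norm of $L^2(|1-z|^\beta)$. Let $S_j$ be the truncation $Q_{N_j}$ acting on $(\cP_n,\|\cdot\|_\alpha)$. By \eqref{forms}, $u^*P_n^Ju\le C(\|u\|_\alpha^2+\sum_{j<\nu}\|S_ju\|_\alpha^2)$. Consequently,
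\begin{equation}\label{merge}
1/\lambda_i\le C(1+\mu_i),\qquad\mu_i=\mbox{the $i$th largest of the numbers }\sigma_k(S_j)^2,\quad j<\nu,\ k\ge1.
\end{equation}

\emph{Step 1: lower bounds.} For every polynomial $v$ and small $\eta>0$,
\begin{equation}\label{trunc}
\|Q_Nv\|_\beta\le C\|v\|_\beta\quad(|\beta|<1),\qquad\|Q_Nv\|_\beta\le C_\eta N^{(\beta-1+\eta)/2}\|v\|_\beta\quad(\beta\ge1).
\end{equation}
The first inequality follows from \textbf{K2}. For the second, let $a=1-\eta$ and $y=Q_N((1-z)^{a/2}v)$. As in the proof of \eqref{nik}, $\|y\|_0\le CN^{(\beta-a)/2}\|v\|_\beta$. Also $Q_Nv=Q_N((1-z)^{-a/2}y)$, so $\|Q_Nv\|_\beta\le C\|Q_Nv\|_a\le C_\eta\|y\|_0$ by \textbf{K2}.

Let $0\le k\le k_\alpha$, and suppose that the coefficients of $u$ with indices $N_j-k,\ldots,N_j-1$ vanish. Then $(1-z)^kS_ju=Q_{N_j}((1-z)^ku)$. Multiplication by $(1-z)^k$ is isometric from $\|\cdot\|_\alpha$ to $\|\cdot\|_{\alpha-2k}$. Hence
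\begin{equation}\label{shift}
\sigma_{k+i}(S_j)\le\sigma_i\bigl(Q_{N_j}\mbox{ on }(\cP_{n+k},\|\cdot\|_{\alpha-2k})\bigr).
\end{equation}
Note that $\alpha-2k_\alpha\in(-1,1]$. By \eqref{trunc}, $\sigma_k(S_j)^2\le n^{\ell_j(\alpha-2k+1)+o(1)}$ for $1\le k\le k_\alpha$, and $\sigma_{k_\alpha+1}(S_j)\le n^{o(1)}$. By \eqref{merge}, this gives the lower bounds for the smallest eigenvalues.

\medskip\noindent\emph{Step 2: proof of \eqref{UI}.} If $\alpha-2k_\alpha<1$, then $\sigma_{k_\alpha+1}(S_j)\le C$. This proves \eqref{UI}, as well as the last assertion of the theorem. Suppose that $\alpha-2k_\alpha=1$, and let $m=n+k_\alpha$. Let $c_1\ge\ldots\ge c_m$ be the cosines of the principal angles between $\cP_m$ and $z^m\cP_m$ in $L^2(|1-z|)$. The projection onto the first space along the second has nonzero singular values $(1-c_i^2)^{-1/2}$. Multiplication by $z^{m-N_j}$ turns the operator in \eqref{shift}, for $k=k_\alpha$, into a restriction of this projection. Thus $\sigma_{k_\alpha+i}(S_j)^2\le(1-c_i^2)^{-1}$. By \textbf{K1} with exponent $1$,
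\[ -\sum_{i=1}^m\log(1-c_i^2)=\log\frac{\Delta_m^2}{\Delta_{2m}}=\frac L4+O(1). \]
On the other hand, Theorem~\ref{density} for two equal blocks gives
\[ \liminf_{n\to\infty}\frac1L\sum_{i>\delta L}-\log(1-c_i^2)\ge-\frac1\pi\int_{\pi\delta}^\infty\log\tanh^2(\pi\xi)\dd\xi. \]
The right-hand side tends to $1/4$ as $\delta\to0$, since $-\int_0^\infty\log\tanh x\dd x=\pi^2/8$. So the terms with $i\le\delta L$ contribute a vanishing multiple of $L$ as $\delta\to0$, and \eqref{UI} follows from \eqref{merge}.

\medskip\noindent\emph{Step 3: upper bounds.} Let $m_j=\min(n_j,n_{j+1})$, and let $\chi$ be smooth, supported in $(-1/2,1/2)$ and equal to $1$ near $0$. Define
\[ u^{jk}=\sum_i(i-N_j)^{k-1}\chi\Bigl(\frac{i-N_j}{m_j}\Bigr)z^i,\qquad1\le j<\nu,\quad1\le k\le k_\alpha. \]
Summation by parts gives $|u^{jk}|\le C_pm_j^k(1+m_j|\theta|)^{-p}$ on $[-\pi,\pi]$ for all $p$. So $\|u^{jk}\|_\alpha^2\le Cm_j^{-(\alpha-2k+1)}$. Let $u=\sum c_{jk}u^{jk}$. For large $n$, the first $k_\alpha$ Taylor coefficients of $(1-z)^{\alpha/2}z^{-N_j}u_{j+1}$ are a fixed invertible linear function of $(c_{jk})_k$. Hence $u^*P_n^Ju\ge c\sum|c_{jk}|^2$. The minimax principle, applied to spans of subsets of the $u^{jk}$, gives the upper bounds.
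\end{proof}

\begin{theorem}[\textbf{smallest eigenvalues for $\alpha=1$}]\label{edge}
Let $\alpha=1$ and let the partitions be balanced. For fixed $k\ge1$ and $(\nu-1)(k-1)<i\le(\nu-1)k$,
\[ L^2\lambda_i\to\tfrac12\pi^4(k-\tfrac12)^2\quad\mbox{for }P_n^J,\qquad L^2\lambda_i\to\pi^4(k-\tfrac12)^2\quad\mbox{for }P_n^S. \]
In both cases, the $i$th largest point of $X_n$ is $\cos\bigl(\pi^2(k-\frac12+o(1))/L\bigr)$.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to the Volterra operator.} Let $\varrho(\theta)=|1-z|^{1/2}$. The operator $\varrho P_+\varrho^{-1}-P_+$ has kernel $(\varrho(\theta)/\varrho(\theta')-1)/(1-\ee^{\ii(\theta-\theta')})$ with respect to ${\rm d}\theta'/(2\pi)$. Considering separately the regions $|\theta'|<|\theta|/2$, $|\theta'|>2|\theta|$ and the rest of $[-\pi,\pi]^2$, we see that this kernel equals
\[ \mathbf1_{|\theta'|<|\theta|}\,\frac{\varrho(\theta)}{\varrho(\theta')(1-\ee^{\ii\theta})}+O\Bigl(\frac1{|\theta|+|\theta'|}\Bigr). \]
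The error term defines a bounded operator on $L^2$, by Hilbert's inequality. So, for every trigonometric polynomial $v$,
\begin{equation}\label{hardy}
\Bigl\|P_+v-\frac1{2\pi(1-z)}\int_{|\theta'|<|\theta|}v\dd\theta'\Bigr\|_f\le C\|v\|_f.
\end{equation}
Let $(\cV\phi)(t)=\int_t^1\phi$ on $L^2(0,1)$. This operator is compact, has dense range, and has singular values $1/(\pi(k-\frac12))$, $k\ge1$. For $1\le j<\nu$, define isometries $C_j,\tilde C_j:L^2(0,1)\to L^2(f)$ by
\[ C_j\phi=z^{N_j}\Bigl(\frac\pi{L|\theta|f(\theta)}\Bigr)^{1/2}\phi\Bigl(\frac{\log(1/|\theta|)}L\Bigr)\mathbf1_{1/n<|\theta|<1},\qquad\tilde C_j\phi=\sgn(\theta)\,C_j\phi. \]
Let $u\in\cP_n$ with $\|u\|_f=1$, and let $v=z^{-N_j}u$. By \eqref{nik}, $\|v\|_\infty\le Cn$. Hence $\int_{|\theta|<1/n}|v|\le C$, $\int|v|\le C\sqrt L$ and $\int|\theta v|\le C$. Up to $O(\sqrt L)$ in $L^2(f)$, the integral term in \eqref{hardy} is therefore
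\[ \mathbf1_{1/n<|\theta|<1}\,\frac\ii{2\pi\theta}\int_{1/n<|\theta'|<|\theta|}v\dd\theta'. \]
Since $f=g(0)|\theta|(1+O(|\theta|))$, the same bounds give, uniformly in $u$,
\begin{equation}\label{volterra}
u_{j+1}+\ldots+u_\nu=z^{N_j}P_+v=\frac{\ii L}\pi\,\tilde C_j\cV C_j^*u+O(\sqrt L).
\end{equation}

\medskip\noindent\emph{Step 2: properties of the isometries.} Let $\phi,\phi'$ be smooth and supported in $[\eta,1-\eta]$. One integration by parts gives $\langle C_j\phi,C_i\phi'\rangle=O(n^{1-\eta}/|N_j-N_i|)$ for $i\ne j$. Thus $C_i^*C_j=\tilde C_i^*\tilde C_j\to0$ weakly.

Replacing $f$ by $g(0)|\theta|$ in the definition of $C_j\phi$ changes it by $o(1)$. The resulting function is $z^{N_j}$ times a smooth function whose $p$th derivative is $O(n^{(1-\eta)(p+1)})$ for every $p$. Its Fourier coefficients at distance more than $n^{1-\eta/2}$ from $N_j$ have $\ell^1$ norm $o(1)$. So $C_j\phi=u+o(1)$ for some $u\in V_j+V_{j+1}$. Applying \eqref{volterra} to this $u$ shows that $\tilde C_j\cV\phi$ is within $o(1)$ of $V_{j+1}$. Let $\Pi$ be the orthogonal projection of $L^2(f)$ onto $\cP_n$. By density,
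\[ (I-\Pi)C_j\to0,\qquad(I-\Pi_{j+1})\tilde C_j\to0\qquad\mbox{strongly.} \]

\medskip\noindent\emph{Step 3: conclusion.} Since $\cV$ is compact, \eqref{forms}, \eqref{volterra} and Step~2 give, uniformly for $\|u\|_f=1$,
\[ \frac{u^*P_n^Ju}{L^2}=\frac2{\pi^2}\sum_{j<\nu}\|\cV C_j^*u\|^2+o(1),\qquad\frac{u^*P_n^Su}{L^2}=\frac1{\pi^2}\sum_{j<\nu}\|\cV C_j^*u\|^2+o(1). \]
The nonzero eigenvalues of the form $\sum_j\|\cV C_j^*u\|^2$ on $\cP_n$ are those of the block operator $[\cV C_i^*\Pi C_j\cV^*]_{i,j<\nu}$. This operator converges in norm to the direct sum of $\nu-1$ copies of $\cV\cV^*$. The eigenvalues of the form $u^*P_nu$ relative to $\|u\|_f^2$ are the $1/\lambda_i$, and the theorem follows.
\end{proof}

Lower bounds on iteration counts depend on the following notion.

\begin{definition}[\textbf{separated density}]
Let $s>0$. The sets $X_n$ have separated density at least $q$ if the following holds for every compact interval $J\subset(0,\infty)$, every $q'<q$ and each sign. For some $\delta>0$, the sets $\{\xi\in J:\pm\sigma(\xi)\in X_n\}$ have subsets with mutual distances at least $\delta/L$ and with at least $(q'|I|/\pi-o(1))L$ points in each interval $I\subset J$.
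\end{definition}

\begin{lemma}\label{sep}
Let $s>0$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item For balanced partitions, $X_n$ has separated density at least $1$.
\item Let $\eta>0$ be small, let $\ell_j=1-(\nu-j)\eta$, and let $n_j=\lfloor n^{\ell_j}\rfloor$ for $j<\nu$. Then $X_n$ has separated density at least $\nu-1-C\eta$, where $C$ depends only on $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Theorem~\ref{gaps}, a maximal $\delta/L$-separated subset leaves no gap in $J$ longer than $(\pi+2\delta+o(1))/L$.

(b) We first show that the interfaces decouple. Fix $j<\nu$ and let $\sigma\in\sigma(J)$ be a singular value of $H^*R_{n_j}^\#$. There are unit vectors $a,b$ with $H^*a=\sigma b$ and $R_{n_j}^\#Hb=\sigma a$. Put $x=B_ja\in V_j$ and $y=F_jb$. Then $\Pi_jy=\sigma x$, and $\Pi_ix=\sigma\Pi_iy$ for $i>j$. By Lemma~\ref{local}, $b\approx Q_mb$ for $m=\lfloor n_jn^{\eta/2}\rfloor$. So $\Pi_{j+1}y\approx y$, and $\Pi_iy\approx0$ for $i>j+1$.

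Now let $v$ be a unit vector in $V_i$ with $i<j$, and let $m'=\lfloor n_{j-1}n^{\eta/2}\rfloor$. By Lemma~\ref{local},
\[ v\approx F_0Q_{m'}F_0^*v=v'+v'',\qquad v'\perp\ran F_{j-1},\qquad v''\in\ran F_{j-1}Q_{m'}, \]
and $\Pi_jv\approx v''$. Both $v'$ and $v''$ are orthogonal to $y$. Hence $\langle v,y\rangle\approx0$ and $\sigma\langle v,x\rangle=\langle\Pi_jv,y\rangle\approx0$. Regard $x$ and $y'=\Pi_{j+1}y$ as elements of the summands $V_j$ and $V_{j+1}$. We have shown that
\[ \cE x\approx\sigma y',\qquad\cE y'\approx0,\qquad\cE^*y'\approx\sigma x,\qquad\cE^*x\approx0. \]
By \eqref{Xn}, $\pm\sigma$ are within $O(n^{-c})$ of $X_n$. It therefore suffices to find separated subsets of $\Xi_1\cup\cdots\cup\Xi_{\nu-1}$, where $\Xi_j$ is the multiset of those $\xi\in J$ for which $\sigma(\xi)$ is a singular value of $H^*R_{n_j}^\#$.

Let $M=n_j\lceil\log n_j\rceil^{12}$. Three applications of Lemma~\ref{local}, each with ratio $\lceil\log n_j\rceil^4$, give $\|(I-R_M)H^*R_{n_j}^\#\|=O(L^{-2})$. The nonzero singular values of $R_MH^*R_{n_j}^\#$ are the positive points of the set \eqref{Xn} for the balanced two-block partition $(n_j,M)$. By Theorems~\ref{density} and~\ref{gaps}, $\Xi_j$ has $(1+o(1))|J|\ell_jL/\pi$ points and leaves no gap longer than $(1+o(1))\pi/(\ell_jL)$. It follows that all but $o(L)$ of its gaps are $(1+o(1))\pi/(\ell_jL)$.

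Let $K=\lfloor1/(8\nu\eta)\rfloor$, and call a point regular if the $K$ gaps on each side of it are of this kind. Only $o(L)$ points are not regular. For $i\ne j$ we have $\eta\le|1/\ell_i-1/\ell_j|\le4\nu\eta$. So $|k/\ell_i-k'/\ell_j|\ge\eta$ for $1\le k<K$ and all integers $k'$, and $k/\ell_i\le K/\ell_j-1/2$. Therefore, if a regular point of $\Xi_i$ is within $\eta/L$ of a regular point of $\Xi_j$, then none of the next $K-1$ points of $\Xi_i$ is within $\eta/L$ of $\Xi_j$. Delete the irregular points and the points involved in such coincidences. In each interval this removes a fraction at most $\nu/K+o(1)$ of the points, and the remaining ones are $\eta/L$-separated.
\end{proof}

\section{The polynomial extremal problem}\label{sec:poly}

Let $r(t)=1$ for $0\le t\le1/\pi$. For $t>1/\pi$, let $r(t)$ be the unique solution $r\in(0,1)$ of
\begin{equation}\label{r}
t=\frac2{\pi^2}\int_r^1\frac{{\rm d}y}{\sqrt{(1-y^2)(y^2-r^2)}}.
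\end{equation}
The integral is the complete elliptic integral of the first kind with modulus $\sqrt{1-r^2}$, so $r(t)$ decreases from $1$ to $0$. For $s>0$, define
\begin{equation}\label{Phi}
\Phi(t)=\int_0^t\arccosh\frac1{s\,r(t')}\dd t',\qquad\Psi(y)=\mbox{the unique $t$ with }\Phi(t)=y\quad(y>0).
\end{equation}
The function $\Psi$ is positive and continuous. For $s=0$ we put $\Psi=0$.

The next lemma solves the constrained equilibrium problem for $\rho$ by a superposition of arcsine measures, as in \cite{BK}. Let $e_a$ be the arcsine probability measure on $[-a,a]$, and write $U^\mu(x)=\int\log|x-y|\dd\mu(y)$.

\begin{lemma}\label{equil}
Let $s>0$, $t>0$, $a=s\,r(t)$ and $\mu_t=\int_0^te_{sr(t')}\dd t'$. Then $\mu_t$ has mass $t$ and a density in $L^{3/2}$. It satisfies $\mu_t\le\rho$, with equality outside $[-a,a]$. The function $U^{\mu_t}$ is constant on $[-a,a]$, this constant is its minimum on $\mathbb R$, and $U^{\mu_t}(1)$ exceeds it by $\Phi(t)$.
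\end{lemma}
\begin{proof}
The potential of $e_b$ is $\log(b/2)$ on $[-b,b]$ and $\log(b/2)+\arccosh(|x|/b)$ elsewhere on $\mathbb R$. So all the assertions follow once we show that $\rho=\int_0^\infty e_{sr(t)}\dd t$. By scaling, let $s=1$. Both measures are symmetric and have no atom at $0$, so it suffices to compare their moments of even order $p\ge2$. Let $m_p=\frac2\pi\int_0^1x^p(1-x^2)^{-1/2}\dd x$, so that $p\,m_pm_{p-1}=2/\pi$. The $p$th moment of $\rho$ is $m_{p-1}/\pi$. By \eqref{r}, that of the second measure is
\[ m_p\int_0^\infty r(t)^p\dd t=\frac{2m_p}{\pi^2}\int_0^1\frac{{\rm d}y}{\sqrt{1-y^2}}\int_0^y\frac{p\,r^{p-1}\dd r}{\sqrt{y^2-r^2}}=\frac{p\,m_pm_{p-1}^2}2=\frac{m_{p-1}}\pi.\qedhere \]
\end{proof}

From now on, the tolerances $\eps_n\in(0,1)$ satisfy
\begin{equation}\label{tol}
\limsup_{n\to\infty}\eps_n<1,\qquad\frac{\log(1/\eps_n)}L\to\gamma\in[0,\infty).
\end{equation}

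\begin{lemma}\label{upper}
Let the partitions be balanced, let $q=\nu-1$, and let $\omega+\gamma>0$. Then $\limsup\cN_n(\eps_n)/L\le q\Psi(\omega+\gamma/q)$.
\end{lemma}
\begin{proof}
Suppose that $s>0$. Take $t>\Psi(\omega+\gamma/q)$ and put $a=s\,r(t)$. Then $a<1$, because $\Phi(t)>0$. Let $p_n$ be the monic polynomial whose zeros are the points of $X_n$ outside $[-a,a]$, together with a symmetric set of points in $[-a,a]$. By Theorem~\ref{density} and Lemma~\ref{equil}, we can choose the latter so that the zero counting measure, divided by $L$, converges weakly to $q\mu_t$. Then $\deg p_n=(qt+o(1))L$, and $p_n$ can be taken even when $X_n$ is symmetric.

Bounding $\log|x-y|$ from above by the continuous function $\log\max(|x-y|,\delta)$ and letting $\delta\to0$, we get
\[ \limsup_{n\to\infty}\frac1L\log\max_{[-a,a]}|p_n|\le qU^{\mu_t}(0). \]
The number of zeros in $(1-\delta,1)$ is a vanishing multiple of $L$ as $\delta\to0$. The $i$th largest point $x_i$ of $X_n$ satisfies $1-x_i\ge\lambda_i/2$. Using Theorem~\ref{small} for these zeros and weak convergence for the others, we obtain
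\[ \liminf_{n\to\infty}\frac1L\log p_n(1)\ge qU^{\mu_t}(1)-q\omega. \]
Thus $|p_n|/p_n(1)\le n^{-q(\Phi(t)-\omega)+o(1)}\le\eps_n$ on $X_n$ for large $n$.

If $s=0$, take any $t>0$ and let $p_n(x)=x^{2\lfloor tL\rfloor}\prod(x-y)$, where $y$ runs over the $o(L)$ points of $X_n$ outside $[-\delta,\delta]$. In the same way, $|p_n|/p_n(1)\le\delta^{2tL}n^{q\omega+o(1)}$ on $X_n$. This is at most $\eps_n$ if $\delta$ is small.
\end{proof}

\begin{lemma}\label{lower}
Let $s>0$. Suppose that $X_n$ has separated density at least $q>0$ and contains points $y_i=1-n^{-\omega_i+o(1)}$, $1\le i\le k$, where $k\ge0$ and $\omega_1>\ldots>\omega_k>0$. Let $\Omega=\sum\omega_i$. If $\Omega+\gamma>0$, then $\liminf\cN_n(\eps_n)/L\ge q\Psi((\Omega+\gamma)/q)$.
\end{lemma}
\begin{proof}
Suppose not. Along a subsequence, there are polynomials $p_n$ satisfying \eqref{extremal} with $\eps=\eps_n$ and $\deg p_n\le dL$, where $d<qt$ and $q\Phi(t)<\Omega+\gamma$. Let $\mu$ be the restriction of $q'\mu_t$ to $\sigma(J)\cup-\sigma(J)$. As $q'\uparrow q$ and $J\uparrow(0,\infty)$, $U^\mu$ converges to $qU^{\mu_t}$ uniformly on $[-1,1]$, by H\"older's inequality. Fix $q'$ and $J$ such that $\mu$ has mass greater than $d$ and
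\[ \Lambda:=U^\mu(1)-\min_{[-1,1]}U^\mu<\Omega+\gamma. \]
Since $\mu\le q'\rho$, a subdivision of $J$ into small intervals lets us select sets $Z_n\subset X_n\cap(\sigma(J)\cup-\sigma(J))$ that are $c/L$-separated and whose counting measures, divided by $L$, converge weakly to $\mu$. For $x\in Z_n$, separation gives
\[ \sum_{x'\in Z_n,\ 0<|x-x'|<\delta}\log\frac1{|x-x'|}\le CL\int_0^\delta\log\frac1y\dd y. \]
Together with weak convergence, this shows that, uniformly for $x\in Z_n$,
\[ \prod_{x'\in Z_n\setminus\{x\}}\frac{1-x'}{|x-x'|}\le n^{\Lambda+o(1)}. \]
Interpolate $p_n$ at the nodes $Z_n\cup\{y_1,\ldots,y_k\}$ and evaluate at $1$. For a node in $Z_n$, the Lagrange basis polynomial has modulus at most $n^{\Lambda-\Omega+o(1)}$ at $1$. For the node $y_i$, its value at $1$ is
\[ \prod_{x\in Z_n}\frac{1-x}{y_i-x}\ \prod_{l\ne i}\frac{1-y_l}{y_i-y_l}. \]
The first product tends to $1$. The second tends to $1$ if $i=1$ and to $0$ if $i>1$, because the $\omega_l$ are distinct. Hence
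\[ 1=p_n(1)\le(1+o(1))\eps_n+n^{\Lambda-\Omega-\gamma+o(1)}, \]
which contradicts \eqref{tol}.
\end{proof}

\section{Iteration counts for block Jacobi and symmetric block Gauss--Seidel preconditioners}\label{sec:main}

In the three theorems below, $f$ is as in \eqref{symbol}, $\nu\ge2$ is fixed, and the partitions are balanced. Recall that $\cN_n$ is the worst-case PCG iteration count for $P_n^J$, or twice that count for $P_n^S$.

\begin{theorem}[\textbf{logarithmic law}]\label{main1}
Let $\eps_n$ satisfy \eqref{tol}, and suppose that $\omega+\gamma>0$. Then
\begin{equation}\label{law}
\Psi(\omega+\gamma)\le\liminf_{n\to\infty}\frac{\cN_n(\eps_n)}{\log n}\le\limsup_{n\to\infty}\frac{\cN_n(\eps_n)}{\log n}\le(\nu-1)\,\Psi\Bigl(\omega+\frac\gamma{\nu-1}\Bigr).
\end{equation}
In particular, $\cN_n(\eps_n)/\log n\to\Psi(\omega+\gamma)$ if $\nu=2$. For every $\nu$, there are balanced partitions for which $\cN_n(\eps_n)/\log n$ converges to the right-hand side of \eqref{law}.
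\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{upper}, and it proves everything if $s=0$. Let $s>0$. By Theorem~\ref{small}, $X_n$ contains points $1-n^{-(\alpha-2k+1)+o(1)}$ for $1\le k\le k_\alpha$. The lower bound follows from Lemma~\ref{sep}(a) and Lemma~\ref{lower} with $q=1$ and $\Omega=\omega$.

For the partitions of Lemma~\ref{sep}(b) with $\eta$ small, the exponents $\ell_j(\alpha-2k+1)$ in Theorem~\ref{small} are distinct. So Lemma~\ref{lower} applies with $q=\nu-1-C\eta$ and $\Omega=\omega\sum_{j<\nu}\ell_j$. As $\eta\to0$, the resulting lower bound tends to the right-hand side of \eqref{law}. Letting $\eta=\eta_n$ tend to $0$ slowly enough, we obtain balanced partitions for which the lower limit is at least this value.
\end{proof}

For $\eps\in(0,1)$, let $\tau(\eps)$ be the infimum of the numbers $\tau\ge0$ for which there is an entire function $\Theta$ such that
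\begin{equation}\label{entire}
\sup_{y\in\mathbb C}|\Theta(y)|\,\ee^{-\pi\tau|{\rm Im}\,y|}<\infty,\qquad\Theta(0)=1,\qquad|\Theta|\le\eps\mbox{ on }\mathbb Z+\tfrac12.
\end{equation}
The function $\cos(\pi y)$ shows that $\tau(\eps)\le1$.

\begin{theorem}[\textbf{the critical order}]\label{main2}
Let $\alpha=1$. For every fixed $\eps\in(0,1)$,
\[ \lim_{n\to\infty}\frac{\cN_n(\eps)}{\log n}=\frac{\tau(\eps)}\pi,\qquad\frac2{\pi^2}\arccos\eps\le\frac{\tau(\eps)}\pi\le\frac1\pi. \]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\tau$ and $\Theta$ satisfy \eqref{entire}. By averaging, we may assume that $\Theta$ is even and real on $\mathbb R$. Put $\Theta_1(y)=\Theta(y)(\sin(\eta y)/(\eta y))^2$. For some $\eps'<\eps$, we have $|\Theta_1|\le\eps'$ both on $\mathbb Z+\frac12$ and outside a bounded real interval. By Poisson summation,
\[ p(\cos\varphi)=\sum_{k\in\mathbb Z}\Theta_1\bigl(L(\varphi+2\pi k)/\pi^2\bigr) \]
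defines a polynomial of degree at most $(\pi\tau+2\eta)L/\pi^2$. On $[0,\pi]$ it equals $\Theta_1(L\varphi/\pi^2)+O(L^{-2})$. By Theorem~\ref{edge}, $|p/p(1)|\le\eps$ on $X_n\cap[-1,1]$ for large $n$.

For $P_n^J$, we multiply $p$ by $(x-y)/(1-y)$ for each $y\in X_n$ with $y<-1$. These factors are bounded by $1$ on $[-1,1]$, and there are $o(L)$ of them by Theorem~\ref{density}. For $P_n^S$, we use the period $\pi$ instead of $2\pi$, which makes $p$ even, and argue on $[0,\pi/2]$. In both cases $\limsup\cN_n(\eps)/L\le\tau(\eps)/\pi$.

\medskip\noindent\emph{Lower bound.} Suppose that $\liminf\cN_n(\eps)/L<\tau/\pi$ for some $\tau<1$. We claim that $\tau\ge\tau(\eps)$ and $\tau\ge\frac2\pi\arccos\eps$. With the upper bound, this proves the theorem.

Along a subsequence, take polynomials $p_n$ satisfying \eqref{extremal} with $\deg p_n\le(\tau/\pi-2\eta)L$, where $\eta>0$. By Lemma~\ref{sep}(a) with a long interval $J$, the set $X_n\cap[-1,1]$ contains $\lceil L\rceil$ points that are $c/L$-separated. Lagrange interpolation at these points and Stirling's formula give $|p_n|\le\ee^{CL}$ on $[-1,1]$. Let
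\[ \tilde p_n(x)=p_n(x)\bigl(x(1+x)/2\bigr)^{\lfloor\eta L\rfloor},\qquad M_n=\max_{[-1,1]}|\tilde p_n|=|\tilde p_n(\cos\varphi_n)|,\qquad\varphi_n\in[0,\pi]. \]
Then $\deg\tilde p_n\le\tau L/\pi$, $M_n\ge1$, and $|\tilde p_n|\le\eps$ on $X_n\cap[-1,1]$. The added factor keeps $\varphi_n$ at a fixed positive distance from $\pi/2$ and $\pi$.

There is a point $\cos\varphi_n'\in X_n$ with $|\varphi_n'-\varphi_n|\le(1+o(1))\pi^2/(2L)$. To see this, pass to a further subsequence on which $L\varphi_n$ is bounded or tends to $\infty$. In the first case use Theorem~\ref{edge}. In the second use Theorem~\ref{gaps}, noting that $\cos\varphi=\pm1/\cosh(\pi\xi)$ implies $|{\rm d}\varphi/{\rm d}\xi|\le\pi$. By \textbf{K5},
\[ \eps\ge M_n\bigl(\cos(\pi\tau/2)-o(1)\bigr). \]
Thus $\tau\ge\frac2\pi\arccos\eps$, and $M_n$ is bounded. By \textbf{K5} again, the entire functions $y\mapsto\tilde p_n(\cos(\pi^2y/L))$ are bounded by $C\ee^{\pi\tau|{\rm Im}\,y|}$. A subsequence converges locally uniformly, and by Theorem~\ref{edge} its limit satisfies \eqref{entire}. Hence $\tau\ge\tau(\eps)$.
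\end{proof}

\begin{theorem}[\textbf{characterization of optimality}]\label{main3}
Fix $\eps\in(0,1)$. If $\alpha<1$ or $f$ is a rational function of $\ee^{\ii\theta}$, then $\cN_n(\eps)$ is bounded. In every other case $\cN_n(\eps)\to\infty$. The growth is then of exact order $\log n$ if $\alpha$ is not an even integer, and it is $o(\log n)$ if $\alpha$ is an even integer.
\end{theorem}
\begin{proof}
If $\alpha<1$, the condition number of $P_n^{-1}A_n$ is bounded by Theorem~\ref{small}. If $f$ is rational, then the Hankel matrix $[f_{k+l+1}]_{k,l\ge0}$ has finite rank by Kronecker's theorem. So $E_n$ has bounded rank, and the number of distinct eigenvalues of $P_n^{-1}A_n$ is bounded. In both cases $\cN_n(\eps)$ is bounded. If $\alpha\ge1$ is not an even integer, then $f$ is not rational, and Theorems~\ref{main1} and~\ref{main2} give the order $\log n$.

It remains to consider an even integer $\alpha$ and a non-rational $f$. Theorem~\ref{main1} gives $\cN_n(\eps)=o(L)$. The operator $H$ is compact by Lemma~\ref{local}. It has infinite rank by Kronecker's theorem, because $\overline{f_{k+l+1}}=\langle H(hz^l),h^\#z^k\rangle$. So $H$ has infinitely many distinct singular values. Applying \eqref{intertwine} to long truncations of its singular vectors shows that each of these values is a limit of points of $X_n$.

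Suppose that, along a subsequence, polynomials $p_n$ of bounded degree satisfy \eqref{extremal}. Interpolation at sufficiently many of these converging points shows that the coefficients of $p_n$ are bounded. By Theorem~\ref{small}, $X_n$ contains points $y_n\to1$. Then $1=p_n(1)=p_n(y_n)+o(1)\le\eps+o(1)$, which is impossible.
\end{proof}

\section{Examples}\label{sec:examples}

In these examples the partitions are balanced and the tolerance $\eps$ is fixed.

\begin{example}[\textbf{the symbol $|\theta|$}]
This is the first example of \cite[Section~6]{GS}. By Theorems~\ref{edge} and~\ref{main2}, for every $\nu\ge2$ block Jacobi preconditioning gives
\[ \lambda_1\sim\frac{\pi^4}{8\log^2n},\qquad{\rm it}_n(\eps)\sim\frac{\tau(\eps)}\pi\log n. \]
For $\eps=10^{-6}$, the constant $\tau(\eps)/\pi$ is within $10^{-6}$ of $1/\pi$. So the preconditioner is not optimal, although the growth is hard to see in the range $n\le2560$ tested in \cite{GS}. Those experiments use one particular right-hand side, whereas our statement concerns the worst one.
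\end{example}

\begin{example}[\textbf{fractional diffusion}]
Let $1<\alpha<2$ and $\nu=2$. Then $\cN_n(\eps)\sim\Psi(\alpha-1)\log n$, with a constant independent of $\eps$. Here $\arccosh(1/s)=\log\tan(\pi\alpha/4)$. If this number is at least $\pi(\alpha-1)$, as it is for $\alpha$ close to $2$, then
\[ \cN_n(\eps)\sim\frac{\alpha-1}{\log\tan(\pi\alpha/4)}\,\log n. \]
\end{example}

\begin{example}[\textbf{two discretizations of the Laplacian}]
The matrices $T_n(2-2\cos\theta)$ and $T_n(\theta^2)$ are spectrally equivalent, uniformly in $n$. By Theorem~\ref{main3}, both preconditioners are optimal for the first sequence and neither is optimal for the second.
\end{example}

\begin{example}[\textbf{variable coefficients}]
A diagonal congruence of $A_n$ does not change the spectrum of $P_n^{-1}A_n$. Hence Theorems~\ref{main1}--\ref{main3} hold unchanged for $D_n(a)^{1/2}T_n(f)D_n(a)^{1/2}$, where $D_n(a)={\rm diag}_i\,a(i/n)$ and $a$ is positive and continuous. These matrices form a GLT sequence with symbol $a(x)f(\theta)$.

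If we only know that $cT_n(f)\le A_n\le CT_n(f)$, then by \eqref{equiv} each $\lambda_i$ is within a constant factor of its value for $T_n(f)$. By Theorems~\ref{density} and~\ref{small}, $\prod_{i\le L}|1-\lambda/\lambda_i|\le\ee^{CL}$ on $[0,\nu]$, and the remaining eigenvalues lie in a fixed interval $[c,\nu]$. Multiplying this product by a Chebyshev polynomial for that interval gives ${\rm it}_n(\eps)=O(\log n)$.
\end{example}

\section{Conclusions and perspectives}\label{sec:conc}

For the symbols \eqref{symbol} and balanced partitions, we have determined when block Jacobi and symmetric block Gauss--Seidel preconditioning are optimal. For a fixed tolerance, they never need more than $O(\log n)$ iterations, which supports the efficiency predicted in \cite{GS}. The loss of optimality comes from $O(\log n)$ eigenvalues produced by the interfaces, which the GLT symbol does not detect. The following questions remain open.
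\begin{itemize}[leftmargin=*]
\item For $\nu\ge3$ and prescribed partitions, such as equal blocks, Theorem~\ref{main1} does not identify the constant within the range \eqref{law}. To do so, one would need to know how far apart the eigenvalues coming from different interfaces are.
\item For even $\alpha$ and non-rational $f$, we have not determined the rate at which $\cN_n(\eps)$ tends to $\infty$.
\item We have not analyzed GMRES with the non-symmetric preconditioner $P_n^J+E_n$. For $\nu=2$, the preconditioned matrix has the same eigenvalues as $(P_n^S)^{-1}A_n$, but it is not normal in general.
\item Symbols with several zeros, matrix-valued symbols and multilevel matrices are outside the scope of our proofs, as are the effects of rounding errors.
\end{itemize}

\end{document}
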